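# A one-supermartingale proof of the stochastic regret bound for Online Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Wintenberger (2021) proved that Online Newton Step has logarithmic stochastic regret with high probability, assuming a bounded domain, bounded gradients and stochastic exp-concavity. His proof combines a self-normalized martingale inequality with a Poissonian inequality. We replace both by one quadratic upper bound on the exponential function. For each fixed comparator, we obtain the same bound at all times simultaneously, with smaller constants and with failure probability $\delta$ instead of $2\delta$. A variant covers gradients satisfying a sub-Gaussian moment condition. We also show that the bound, with its leading constant, cannot hold for all comparators simultaneously.

**Keywords** Stochastic regret, Online Newton Step, Ville's inequality.

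## 1 Introduction

In Stochastic Online Convex Optimization (SOCO), a learner chooses $x_t$ in a convex set $\mathcal K\subset\mathbb R^d$ before a random loss $\ell_t$ is drawn. It sees $\nabla\ell_t(x_t)$, but it is judged on the unobserved risk $L_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$. Its stochastic regret against $x\in\mathcal K$ is

$$
R_T(x)=\sum_{t=1}^T\big(L_t(x_t)-L_t(x)\big).
$$

The losses may be dependent, non-stationary and non-convex. The main theorem of Wintenberger (2021, Theorem 4) assumes a bounded domain, bounded gradients and stochastic exp-concavity. It states that Online Newton Step (ONS) satisfies $R_T(x)=O(d\log T+\log(1/\delta))$ for all $T$, with probability at least $1-2\delta$. This note gives a simpler proof.

**Related works.** ONS and its deterministic analysis are due to Hazan, Agarwal and Kale (2007). We reproduce their computation. Fast rates with high probability for iid losses were obtained by Mahdavi, Zhang and Jin (2015) and Mehta (2017).

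Wintenberger (2021) passes from the deterministic analysis to the risks in three steps. First, an inequality of Bercu and Touati (2008) controls the centered linearized regret through an observed and a conditional quadratic variation. Next, a Poissonian inequality compares the two variations. Finally, a union bound joins the estimates, and a parameter is tuned to cancel the conditional variation. The revised version (Wintenberger, 2024) extends this scheme to sub-Gaussian gradients. The same two inequalities appear in Liautaud, Gaillard and Wintenberger (2026, Appendix D). We know of no other proof of the theorem.

Bounding the exponential by a quadratic is the classical step behind the inequalities of Bernstein and Freedman (1975). Exponential inequalities for quadratically corrected losses are also known, and two works are close to ours. Koolen, Grünwald and van Erven (2016) derive such an inequality through the central condition, for a comparator that minimizes every conditional risk. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023, Theorem 1) center a quadratically corrected excess loss and apply a Freedman-type inequality once. Their result concerns iid data, exp-concave losses and algorithms run on shifted losses. Neither result covers the setting considered here.

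**Our contributions.** Write $Y_t=\nabla\ell_t(x_t)^\top(x_t-x)$. ONS controls the sum of the terms $Y_t-\frac\alpha4Y_t^2$, while stochastic exp-concavity bounds the excess risk by the conditional mean of $Y_t-\frac\alpha2Y_t^2$. We link the two by the pointwise inequality

$$
\exp\Big(-\frac{Y_t-\frac\alpha4Y_t^2}{C}\Big)\le 1-\frac{Y_t-\frac\alpha2Y_t^2}{C},
$$

for an explicit constant $C$. Taking conditional expectations gives the one supermartingale that the theorem requires. The proof needs no centering, no comparison of quadratic variations and no union bound. It is given in full in Section 3.

The remaining results are complements, and the main proof does not use them. Section 4 treats the sub-Gaussian version for a fixed comparator. Appendix B shows that the comparator must be fixed in both versions.

## 2 Preliminaries and assumptions

Let $\mathcal K\subset\mathbb R^d$ be compact and convex. The losses $(\ell_t)$ are adapted to a filtration $(\mathcal F_t)$, and each prediction $x_t\in\mathcal K$ is $\mathcal F_{t-1}$-measurable. We write $\mathbb E_{t-1}$ for integration under the conditional law given $\mathcal F_{t-1}$, and set $L_t=\mathbb E_{t-1}[\ell_t]$. The assumptions are those of Wintenberger (2021).

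**(H1)** The diameter of $\mathcal K$ is at most $D$. Almost surely, each $\ell_t$ is continuously differentiable and $\sup_{x\in\mathcal K}\|\nabla\ell_t(x)\|\le G$.

**(H2)** There is $\alpha>0$ such that, almost surely, for all $t\ge1$ and $x,y\in\mathcal K$,

$$
L_t(y)\le L_t(x)+\nabla L_t(y)^\top(y-x)-\frac\alpha2\,\mathbb E_{t-1}\big[(\nabla\ell_t(y)^\top(y-x))^2\big].
$$

Fix $x\in\mathcal K$ and $0<\delta<1$, and put

$$
g_t=\nabla\ell_t(x_t),\qquad Y_t=g_t^\top(x_t-x),\qquad r_t=L_t(x_t)-L_t(x).
$$

Under (H1), we have $|Y_t|\le GD$, and $\nabla L_t=\mathbb E_{t-1}[\nabla\ell_t]$ by dominated convergence. Taking $y=x_t$ in (H2) shows that the $\mathcal F_{t-1}$-measurable variable $r_t$ satisfies

$$
r_t\le\mathbb E_{t-1}\Big[Y_t-\frac\alpha2Y_t^2\Big].\tag{1}
$$

Our only probabilistic tool is the inequality of Ville (1939), recalled in Appendix A. If $(Z_t)$ is adapted and $\mathbb E_{t-1}[e^{Z_t}]\le1$ for all $t$, then

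$$
\mathbb P\Big(\exists T\ge1:\ \sum_{t=1}^TZ_t>\log(1/\delta)\Big)\le\delta.\tag{2}
$$

We also use

$$
e^u\le1+u+\tfrac45u^2,\qquad u\le\tfrac54.\tag{3}
$$

Indeed, $(e^u-1-u)/u^2=\int_0^1(1-s)e^{su}\,ds$ increases with $u$. Its value at $5/4$ is below $4/5$, because $e^{5/4}<7/2$.

## 3 One supermartingale gives the fast rate of ONS

### 3.1 From the risk to a surrogate loss

Set

$$
C=\frac{(4+\alpha GD)^2}{5\alpha}.
$$

**Proposition 1.** *Assume (H1) and (H2), and fix $x\in\mathcal K$. For any predictable sequence $(x_t)$ in $\mathcal K$, with probability at least $1-\delta$,*

$$
R_T(x)\le\sum_{t=1}^T\Big(Y_t-\frac\alpha4Y_t^2\Big)+C\log(1/\delta)\qquad\text{for all }T\ge1.
$$

**Proof.** Let $u_t=-(Y_t-\frac\alpha4Y_t^2)/C$. Since $|Y_t|\le GD$,

$$
|u_t|\le\frac54\cdot\frac{\alpha|Y_t|}{4+\alpha GD}.
$$

Thus $u_t\le\frac54$ and $\frac45u_t^2\le\alpha Y_t^2/(4C)$. By (3),

$$
e^{u_t}\le1+u_t+\frac{\alpha Y_t^2}{4C}=1-\frac1C\Big(Y_t-\frac\alpha2Y_t^2\Big).
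$$

Now (1) gives $\mathbb E_{t-1}[e^{u_t}]\le1-r_t/C\le e^{-r_t/C}$. Apply (2) to $Z_t=u_t+r_t/C$. $\square$

### 3.2 The stochastic regret of ONS

We write $\|v\|_A^2=v^\top Av$.

> **Algorithm 1: Online Newton Step** (Hazan, Agarwal and Kale, 2007)
>
> **Parameter:** $\gamma>0$.
>
> **Initialization:** $x_1\in\mathcal K$ and $A_0=(\gamma D)^{-2}I_d$.
>
> **Recursion:** predict $x_t$, observe $g_t$, and set
> $$A_t=A_{t-1}+g_tg_t^\top,\qquad x_{t+1}=\arg\min_{z\in\mathcal K}\big\|z-(x_t-\gamma^{-1}A_t^{-1}g_t)\big\|_{A_t}^2.$$

**Theorem 2.** *Assume (H1) and (H2), and run ONS with $\gamma=\alpha/2$. For each $x\in\mathcal K$, with probability at least $1-\delta$, for all $T\ge1$,*

$$
R_T(x)\le\frac1\alpha\Big(1+d\log\Big(1+\frac{T(\alpha GD)^2}{4d}\Big)\Big)+\frac{(4+\alpha GD)^2}{5\alpha}\log(1/\delta).
$$

**Proof.** Projection onto $\mathcal K$ in the norm $\|\cdot\|_{A_t}$ does not increase the distance to $x$. Therefore

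$$
\begin{aligned}
\|x_{t+1}-x\|_{A_t}^2&\le\|x_t-x-\gamma^{-1}A_t^{-1}g_t\|_{A_t}^2\\
&=\|x_t-x\|_{A_{t-1}}^2+Y_t^2-\frac2\gamma Y_t+\frac1{\gamma^2}g_t^\top A_t^{-1}g_t.
\end{aligned}
$$

Taking determinants in $A_{t-1}=A_t-g_tg_t^\top$ gives

$$
g_t^\top A_t^{-1}g_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.
$$

On summing over $t$, the squared distances and the logarithms telescope. Moreover, $\|x_1-x\|_{A_0}^2\le\gamma^{-2}$, and $\det A_T\le(\operatorname{Tr}A_T/d)^d$ by the arithmetic-geometric mean inequality. Hence

$$
\sum_{t=1}^T\Big(Y_t-\frac\gamma2Y_t^2\Big)\le\frac1{2\gamma}\Big(1+d\log\Big(1+\frac{(\gamma D)^2}{d}\sum_{t=1}^T\|g_t\|^2\Big)\Big).\tag{4}
$$

Take $\gamma=\alpha/2$, use $\|g_t\|\le G$, and insert the result in Proposition 1. $\square$

Theorem 2 implies Theorem 4 of Wintenberger (2021), with the same assumptions, algorithm and tuning. That theorem comes from inequality (4) of that paper at $\gamma=\alpha/2$, which holds with probability $1-2\delta$. Its first term is ours without the divisor $d$ inside the logarithm. Its coefficient of $\log(1/\delta)$ is the last expression below, and the Cauchy–Schwarz inequality gives

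$$
C\le\min\Big\{\frac{\alpha(GD)^2}{3}+\frac8\alpha,\ \frac{\alpha(GD)^2}{4}+\frac{16}\alpha\Big\}<\frac{3\alpha(GD)^2}{4e}+\frac{4e}{(3-e)\alpha}.
$$

**Remark 1.** As in the original proof, the exceptional event depends on $x$. Appendix B shows that this cannot be avoided with the stated leading constant.

The order $d\log T$ does hold uniformly in $x$. The function $R_T$ is $TG$-Lipschitz, and $\mathcal K$ has a $(D/T)$-net of at most $(3T)^d$ points. Apply Theorem 2 at each point of the $T$-th net, with failure probability $\delta/(T(T+1)(3T)^d)$. With probability at least $1-\delta$, the bound then holds for all $T$ and all $x$, after adding $GD+C\log\big(T(T+1)(3T)^d\big)$.

## 4 The argument extends to sub-Gaussian gradients

In this section we keep the bounded domain, the differentiability of the losses and the identity $\nabla L_t=\mathbb E_{t-1}[\nabla\ell_t]$. Thus (H2) still implies (1). We replace the gradient bound by the moment condition of Wintenberger (2024).

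**(H3)** There are $G_\psi,G_2>0$ such that, for all integers $k,t\ge1$ and all $x\in\mathcal K$, almost surely,

$$
\mathbb E_{t-1}[Y_t^{2k}]\le k!\,(G_\psi D)^{2(k-1)}\,\mathbb E_{t-1}[Y_t^2],
$$

$$
\mathbb E_{t-1}[\|g_t\|^{2k}]\le k!\,G_\psi^{2(k-1)}\,\mathbb E_{t-1}[\|g_t\|^2],\qquad \mathbb E_{t-1}[\|g_t\|^2]\le G_2^2.
$$

**Theorem 3.** *In this setting, assume (H2) and (H3), and run ONS with $\gamma=\alpha/3$. Put $B=G_\psi D$ and $C'=\frac9{2\alpha}+\sqrt6B+\frac{\alpha B^2}4$. For each $x\in\mathcal K$, with probability at least $1-2\delta$, for all $T\ge1$,*

$$
R_T(x)\le\frac3{2\alpha}\Big(1+d\log\Big(1+\frac{2\alpha^2D^2\big(TG_2^2+G_\psi^2\log(1/\delta)\big)}{9d}\Big)\Big)+C'\log(1/\delta).
$$

**Proof.** The standard inequality $e^v\le v+e^{v^2}$ follows from (3) when $v\le1$, and is immediate when $v>1$. By convexity,

$$
e^{\theta v+(1-\theta)v^2}\le\theta v+e^{v^2},\qquad v\in\mathbb R,\quad 0\le\theta\le1.\tag{5}
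$$

Define $c$ by $1/c=3/\alpha+\sqrt{3/2}\,B$, so that $C'=1/c+\alpha/(6c^2)$. Since $\frac32c^2B^2=(1-3c/\alpha)^2\le1-3c/\alpha$, we have

$$
1-c^2B^2\ge\frac13+\frac{2c}\alpha=\frac{2c^2C'}\alpha.
$$

Expanding the exponential and using (H3),

$$
\mathbb E_{t-1}\big[e^{c^2Y_t^2}\big]\le1+\frac{c^2\,\mathbb E_{t-1}[Y_t^2]}{1-c^2B^2}\le1+\frac{\alpha}{2C'}\mathbb E_{t-1}[Y_t^2].
$$

Take $v=-cY_t$ and $\theta=1/(cC')$ in (5). Together with (1), this gives

$$
\mathbb E_{t-1}\Big[\exp\Big(-\frac{Y_t-\frac\alpha6Y_t^2}{C'}\Big)\Big]\le1-\frac{r_t}{C'}\le e^{-r_t/C'}.
$$

By (2), with probability at least $1-\delta$, we have $R_T(x)\le\sum_{t\le T}(Y_t-\frac\alpha6Y_t^2)+C'\log(1/\delta)$ for all $T$.

It remains to bound the gradients in (4). The same expansion gives $\mathbb E_{t-1}[\exp(\|g_t\|^2/(2G_\psi^2))]\le1+G_2^2/G_\psi^2\le\exp(G_2^2/G_\psi^2)$. By (2), with probability at least $1-\delta$,

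$$
\sum_{t=1}^T\|g_t\|^2\le2\big(TG_2^2+G_\psi^2\log(1/\delta)\big)\qquad\text{for all }T.
$$

On the intersection of the two events, (4) with $\gamma=\alpha/3$ gives the result. $\square$

Since $\sqrt6B\le\frac{27}{2\alpha}+\frac{\alpha B^2}9$, the constant $C'$ is smaller than the constant $\frac{18}\alpha+\frac{4\alpha B^2}9$ of Wintenberger (2024), where the failure probability is $3\delta$. That version states its theorem for $\sup_xR_T(x)$, although its surrogate inequality concerns a deterministic $x$. Theorem 3 gives only the fixed-comparator statement. Appendix B shows that the statement with the supremum fails as written.

## 5 Conclusion and future work

Under (H1) and (H2), ONS with $\gamma=\alpha/2$ uses half of the quadratic term supplied by stochastic exp-concavity. The other half pays for the second-order remainder of the exponential function, and Ville's inequality completes the proof. We leave open the best leading constant for ONS against a comparator chosen in hindsight.

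## A Ville's inequality

Under the hypothesis of (2), $M_T=\exp(\sum_{t\le T}Z_t)$ is a nonnegative supermartingale with $M_0=1$. Let $\tau$ be the first time it exceeds $1/\delta$. The stopped process is also a supermartingale, so $\mathbb P(\tau\le n)\le\delta\,\mathbb E[M_{\tau\wedge n}]\le\delta$. Letting $n\to\infty$ proves (2).

## B The comparator must be fixed

**Proposition 4.** *Let $\mathcal K=[-1,1]$, $D=2$, $G=3.1$ and $\alpha=1/(20G^2)$. Run ONS from $x_1=0$ with $\alpha/3\le\gamma\le\alpha/2$. There are losses satisfying (H1) and (H2) such that, along an unbounded sequence of times $T$,*

$$
\mathbb E\Big[\sup_{x\in\mathcal K}R_T(x)\Big]\ge\frac{0.51}\gamma\log T-O(1).
$$

These losses also satisfy (H3), with $G_\psi=G_2=G$. For $d=1$, the bounds of Theorems 2 and 3, and their counterparts in Wintenberger (2021, 2024), are at most $\frac1{2\gamma}\log T+c_1+c_2\log(1/\delta)$, with $c_1,c_2$ independent of $T$ and $\delta$. Suppose that one of them held for $\sup_xR_T(x)$ with probability $1-3\delta$, for every $\delta$. Integrating the tail would give $\mathbb E[\sup_xR_T(x)]\le\frac{1}{2\gamma}\log T+O(1)$, contradicting Proposition 4.

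**Proof.** Put $\mu=1/20=\alpha G^2$. Each loss will be either zero or of the form

$$
\ell_t(x)=g_t(x-x_t)+\frac\mu2(x-x_t)^2,\qquad|g_t|\le3.
$$

In the second case $|\ell_t'|\le3+2\mu=G$ and $L_t''=\alpha G^2$, so (H1) and (H2) hold. The choice between the two cases will be predictable. Before projection, each ONS step has length at most $3\gamma D^2<1/30$.

*Construction.* During the first $N$ rounds, take $g_t=1$ if $x_t\ge0$ and $g_t=-1$ otherwise. Then $z_0=x_{N+1}$ is deterministic and $|z_0|\le1/30$.

Group the later rounds in pairs, and let $z_k=x_{N+2k+1}$ be the iterate after pair $k$. Let $I_k=\mathbf 1\{|z_{k-1}|\le1/2\}$ and $p_k=\mathbb E[I_k]$.

- If $I_k=0$, both losses of pair $k$ are zero. The iterate then stays fixed forever.
- If $I_k=1$, the two gradients are $2\xi_k$ and $-3\xi_k$, where $\xi_k$ is a fresh uniform sign revealed in the first round of the pair.

The projection is never active. Define

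$$
a_k=\frac1{\gamma(A_0+N+13k-9)},\qquad b_k=\frac1{\gamma(A_0+N+13k)},\qquad h_k=3b_k-2a_k.
$$

Then $z_k=z_{k-1}+I_k\xi_kh_k$, so $(z_k)$ is a martingale. Fix $N$ large enough that $4(z_0^2+\sum_{k\ge1}h_k^2)\le0.01$. Chebyshev's inequality gives $p_k\ge0.99$ for every $k$.

*Regret.* Take $T=N+2n$ and the comparator $z_n$. A round with a nonzero loss contributes

$$
\mathbb E_{t-1}[g_t]\,(x_t-z_n)-\frac\mu2(x_t-z_n)^2
$$

to $R_T(z_n)$. The first $N$ rounds contribute $O(1)$.

Consider a pair $k\le n$ with $I_k=1$. In its first round, $\mathbb E_{t-1}[g_t]=0$. In its second round, $\mathbb E_{t-1}[g_t]=-3\xi_k$ and $x_t=z_k-3\xi_kb_k$. By the martingale property, the linear terms of pair $k$ have total expectation $9p_kb_k$. In both rounds, orthogonality of martingale increments gives

$$
\mathbb E[(x_t-z_n)^2]=O(k^{-2})+\sum_{j=k+1}^np_jh_j^2.
$$

Both $b_k$ and $h_k$ equal $1/(13\gamma k)+O(k^{-2})$. Summing over the pairs,

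$$
\mathbb E[R_T(z_n)]\ge\sum_{k=1}^np_k\big(9b_k-\mu kh_k^2\big)-O(1)=\frac{117-\mu/\gamma}{169\,\gamma}\sum_{k=1}^n\frac{p_k}k-O(1).
$$

Finally, $\mu/\gamma\le3G^2<29$ and $0.99\cdot88/169>0.51$. $\square$
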